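# Regularized Gap Functions on Hadamard Manifolds: Spurious Local Minimizers and Constant Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** In Euclidean space, every local minimizer of the regularized gap function of a $C^1$ strongly monotone variational inequality is a solution. In this paper, the finite-dimensional Hadamard manifolds on which this remains true are determined. The property holds for all such vector fields and all closed convex constraint sets if and only if the sectional curvature is constant. In that case the gap function, although possibly nonsmooth, satisfies a global Polyak–Łojasiewicz inequality with the optimal Euclidean constant, for every value of the regularization parameter. For mixed variational inequalities with an arbitrary convex term, the property holds if and only if the manifold is flat. The counterexamples can be chosen with smooth gradient fields and strict local minimizers.

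**Keywords** Hadamard manifold · Mixed variational inequality · Regularized gap function · Spurious local minimizer · Busemann function

**Mathematics Subject Classification** 58E35 · 49J40 · 53C24

## 1 Introduction

A gap function turns a variational inequality into a problem of global minimization. Gap functions are usually nonconvex, so the reformulation is useful for descent methods only if its local minimizers are solutions. Fukushima [1] proved that the regularized gap function in $\mathbb R^n$ is differentiable when the mapping is, and that its stationary points are solutions when the Jacobian is positive definite. Related results for mixed problems, Moreau–Yosida regularizations and nonsmooth mappings can be found in [2–4].

Variational inequalities on Hadamard manifolds were introduced by Németh [5]. Li, Zhou and Huang [6] defined the regularized gap function $f_\alpha$ for mixed problems in this setting, derived global error bounds, and proposed to solve such problems by minimizing it. Their error bounds were later extended to hemivariational problems [7]. These results concern the zeros and the growth of $f_\alpha$. They do not tell whether a descent method can be trapped at a point that is not a solution, and we have found no work on this question.

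Fukushima's argument does not carry over. The function $f_\alpha$ is the value of a maximization problem involving $y\mapsto\langle u,\exp_x^{-1}y\rangle$. Kristály et al. [8] showed that these functions are all affine only on flat manifolds. The same subproblem occurs in the proximal gradient method of Huang and Wei [9], whose convex analysis assumes retraction-convexity. In general it has several maximizers, and $f_\alpha$ has kinks.

In this paper, we determine when these kinks can produce local minimizers, for $C^1$ strongly monotone vector fields. For problems over closed convex sets, they never do so if the curvature is constant. On every other Hadamard manifold they do so for suitable data, which depend on $\alpha$. This includes the positive definite matrices of order at least two with the affine-invariant metric. For mixed problems, even the hyperbolic plane admits counterexamples. The characterizations require no curvature bound and no symmetry of the manifold.

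The paper is organized as follows. Section 2 collects the geometric tools. Section 3 proves the positive results. Section 4 gives a construction of spurious local minimizers and two examples. Section 5 proves the characterizations.

## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, and convexity means geodesic convexity. We write $\log_x=\exp_x^{-1}$ and $\gamma_e(t)=\exp_x te$. For $w\in T_xM$, put
$$\ell_w(y):=\langle w,\log_xy\rangle .$$
The map $\log_x$ is $1$-Lipschitz, so $\ell_w$ is $\|w\|$-Lipschitz.

Let $\phi:M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. A vector $g\in T_xM$ belongs to $\partial\phi(x)$ iff $\phi\ge\phi(x)+\ell_g$. Let $F$ be a $C^1$ vector field that is strongly monotone with modulus $\mu>0$, that is, $\langle\nabla_\xi F,\xi\rangle\ge\mu\|\xi\|^2$ for all $\xi\in TM$. The mixed variational inequality asks for $x^*\in\operatorname{dom}\phi$ such that
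$$\langle F(x^*),\log_{x^*}y\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in M.\tag{1}$$
When $\phi=\delta_K$ is the indicator of a nonempty closed convex set, (1) is the variational inequality over $K$. For $\alpha>0$, the regularized gap function of [6] is
$$f_\alpha(x)=\sup_{y\in M}\Big\{-\langle F(x),\log_xy\rangle+\phi(x)-\phi(y)-\frac1{2\alpha}d^2(x,y)\Big\}.\tag{2}$$
It is nonnegative and vanishes exactly at the solutions of (1).

**Definition 2.1** A local minimizer $x$ of $f_\alpha$ is *spurious* iff $0<f_\alpha(x)<+\infty$. The *slope* of $f_\alpha$ at a point $x$ of its domain is
$$|\nabla f_\alpha|(x):=\limsup_{z\to x}\frac{\max\{f_\alpha(x)-f_\alpha(z),0\}}{d(x,z)}.$$

We use the following symmetric positive semidefinite operators on $T_xM$.

- For $v\in T_xM$, $H(v)$ is the Hessian at $x$ of $\frac12d^2(\cdot,\exp_xv)$. Thus $H(v)v=v$, and the covariant derivative at $x$ of $z\mapsto\log_z(\exp_xv)$ is $-H(v)$.
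- For a unit vector $e$, $B(e)$ is the Hessian at $x$ of the Busemann function $b_e=\lim_{t\to\infty}(d(\cdot,\gamma_e(t))-t)$. We put $W(e):=B(e)+B(-e)$.
- For $\xi\in T_xM$, $\mathcal R_\xi:=-R(\cdot,\xi)\xi$ is the Jacobi operator with reversed sign.

**Proposition 2.1** [10, 11] *Let $e$ be a unit vector at $x$, and let $\gamma=\gamma_e$.*

(i) *The function $b_e$ is convex and $C^2$, with $\operatorname{grad}b_e(x)=-e$ and $B(e)e=0$. Moreover,*
$$0\le r^{-1}H(re)-B(e)\le r^{-1}I,\quad\forall r>0.\tag{3}$$
*In particular, $B$ is continuous on the unit tangent bundle.*

(ii) *The operators $B_\pm(t)=B(\pm\gamma'(t))$ satisfy*
$$B_+'=B_+^2-\mathcal R_{\gamma'},\qquad B_-'=\mathcal R_{\gamma'}-B_-^2.\tag{4}$$

(iii) *The kernel of $W(e)$ consists of the initial values of the parallel Jacobi fields along $\gamma$. Hence $\ker W(\gamma')$ is parallel along $\gamma$ and contained in $\ker\mathcal R_{\gamma'}$.*

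On $e^\perp$, the difference in (3) equals $\int_r^\infty(J^*J)^{-1}dt$, where $J$ is the Jacobi tensor with $J(0)=0$ and $J'(0)=I$. The bound follows from $J^*J\ge t^2I$.

Two geodesic lines are *parallel* iff they stay at bounded distance. For points $p,q$ of the ideal boundary, let $\angle(p,q):=\sup_x\angle_x(p,q)$.

**Proposition 2.2** [12, Chaps. II.2 and II.9]

(i) *Two distinct parallel lines bound a flat strip. The union of all lines parallel to a given line is closed and convex, and it splits isometrically as $N\times\mathbb R$.*

(ii) *The function $\angle$ is a metric, in which points at distance less than $\pi$ are joined by a geodesic. If $\gamma$ is a ray with endpoint $p$, then $\angle_{\gamma(t)}(p,q)$ increases to $\angle(p,q)$.*

The next lemma is Danskin's theorem [13] applied to (2). It applies because the maximizers stay in a compact set when $x$ does.

**Lemma 2.1** *Let $\phi=\delta_K$, $x\in K$, $w=-F(x)$ and $A=\nabla F(x)$. Let $V$ be the compact set of all $v$ such that $\exp_xv$ attains the supremum in (2). Then $f_\alpha$ agrees on $K$ with a locally Lipschitz function on $M$ whose directional derivative at $x$ is*
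$$\xi\mapsto\max_{v\in V}\langle z(v),\xi\rangle,\qquad z(v):=\frac v\alpha-H(v)w-A^*v.\tag{5}$$

## 3 Gap Functions without Spurious Local Minimizers

In Euclidean space $V$ is a single vector, which is a descent direction. In constant curvature, the following inequality replaces uniqueness.

**Lemma 3.1** *Let $M$ have constant curvature. In the setting of Lemma 2.1, suppose that $m:=f_\alpha(x)>0$. Then $\|v\|^2\le2\alpha m$ for all $v\in V$, and*
$$\langle w,H(v_1)v_2+H(v_2)v_1\rangle\ge\langle w,v_1+v_2\rangle,\quad\forall v_1,v_2\in V.\tag{6}$$

*Proof* For $v\in V$ we have $m=\langle w,v\rangle-\|v\|^2/(2\alpha)$. Comparison with the feasible vectors $tv$, $0\le t\le1$, gives $\langle w,v\rangle\ge\|v\|^2/\alpha$. This proves the first assertion.

Write $v_i=r_ie_i$ with $\|e_i\|=1$, and put $c=\langle e_1,e_2\rangle$. Then
$$w_i:=\langle w,e_i\rangle=\frac m{r_i}+\frac{r_i}{2\alpha}>0,$$
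and this expression is a nonincreasing function of $r_i\in(0,\sqrt{2\alpha m}\,]$.

Let the curvature be $-a^2$. Put $L(r)=a\coth(ar)-1/r$, with $L=0$ if $a=0$. The function $L$ is nonnegative and nondecreasing, and
$$H(re)=I+rL(r)(I-e\otimes e).$$
With $L_i=L(r_i)$, the difference of the two sides of (6), divided by $r_1r_2$, is
$$L_1(w_2-cw_1)+L_2(w_1-cw_2)=(L_1-L_2)(w_2-w_1)+(1-c)(L_1w_1+L_2w_2).$$
Both terms on the right are nonnegative. □

**Theorem 3.1** *Let $M$ have constant curvature, and let $\phi=\delta_K$. For every $\alpha>0$ and $x\in K$,*
$$|\nabla f_\alpha|(x)^2\ge c_{\alpha,\mu}f_\alpha(x),\qquad c_{\alpha,\mu}:=\begin{cases}2\alpha\mu^2,&\alpha\mu\le1,\\4\mu-2/\alpha,&\alpha\mu\ge1.\end{cases}\tag{7}$$
*In particular, $f_\alpha$ has no spurious local minimizer.*

*Proof* Assume $m=f_\alpha(x)>0$. Consider convex combinations $\bar v=\sum\lambda_iv_i$ and $\bar z=\sum\lambda_iz(v_i)$ with $v_i\in V$, and put $t=\|\bar v\|$. By Lemma 3.1, $t\le\sqrt{2\alpha m}$ and
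$$\sum_{i,j}\lambda_i\lambda_j\langle H(v_i)w,v_j\rangle\ge\langle w,\bar v\rangle=m+\sum_i\lambda_i\frac{\|v_i\|^2}{2\alpha}\ge m+\frac{t^2}{2\alpha}.$$
In particular, $t>0$. It follows that
$$-\langle\bar z,\bar v\rangle\ge m+\Big(\mu-\frac1{2\alpha}\Big)t^2\ge\sigma t,\qquad\sigma:=\sqrt{c_{\alpha,\mu}m}.$$
For $\alpha\mu\ge1$, the last step is the arithmetic–geometric mean inequality. For $\alpha\mu\le1$, the function $m/t+(\mu-\frac1{2\alpha})t$ decreases on $(0,\sqrt{2\alpha m}\,]$ and equals $\sigma$ at the right endpoint.

The function $\langle z,\xi\rangle+\sigma\|\xi\|$ is affine in $z\in\operatorname{conv}z(V)$ and convex in $\xi\in\operatorname{conv}V$. By the minimax theorem, there is $\xi\in\operatorname{conv}V$, necessarily nonzero, with
$$\max_{v\in V}\langle z(v),\xi\rangle\le-\sigma\|\xi\|.$$
The tangent cone of $K$ at $x$ is convex and contains $V$, so it contains $\xi$. Lemma 2.1 now gives $|\nabla f_\alpha|(x)\ge\sigma$. □

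*Remark 3.1* The constant is optimal in every constant curvature. Let $K$ be a ray issuing from $o$, and let $F(x)=-\mu\log_xo$. Then $f_\alpha=\frac14c_{\alpha,\mu}d^2(\cdot,o)$ on $K$, and equality holds in (7). For $M=\mathbb R^n$, Theorem 3.1 is a quantitative form of Fukushima's theorem [1].

For completeness, we recall the classical argument for mixed problems; compare [1, 2].

**Proposition 3.1** *If $M=\mathbb R^n$, then $f_\alpha$ has no spurious local minimizer, for any $\phi$.*

*Proof* Let $0<f_\alpha(x)<+\infty$. The maximizer $y=x+v$ in (2) is unique, $v\ne0$, and $-F(x)-v/\alpha\in\partial\phi(y)$. The function $f_\alpha-\phi$ extends to a $C^1$ function with gradient $F(x)+v/\alpha-\nabla F(x)^*v$ at $x$. Hence
$$f_\alpha'(x;v)\le\phi(y)-\phi(x)+\langle F(x)+v/\alpha,v\rangle-\mu\|v\|^2\le-\mu\|v\|^2<0.\qquad□$$

## 4 Construction of Spurious Local Minimizers

We first show that a single unfavorable pair of maximizers suffices.

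**Lemma 4.1** *Let $g\in\partial\phi(x)$ and $w\in T_xM$. Suppose that $y_i=\exp_xv_i$, $i=1,2$, both maximize $\ell_w-\phi-d^2(x,\cdot)/(2\alpha)$, and that*
$$\big\langle w,(H(v_1)+H(v_2))(v_1+v_2)\big\rangle<2\langle g,v_1+v_2\rangle.\tag{8}$$
*Then there is a smooth gradient field $F$, strongly monotone with modulus $\mu>1/\alpha$, for which $x$ is a strict spurious local minimizer of $f_\alpha$.*

*Proof* Put $\bar v=\frac12(v_1+v_2)$ and $z=g-\frac12(H(v_1)+H(v_2))w$. By (8), $\langle z,\bar v\rangle>0$. The symmetric operator
$$A=\frac I\alpha+\frac{z\otimes z}{\langle z,\bar v\rangle}+I-\frac{\bar v\otimes\bar v}{\|\bar v\|^2}$$
satisfies $A>I/\alpha$ and $A\bar v=\bar v/\alpha+z$. For $\Lambda>0$, define
$$h_0(\exp_x\xi)=-\langle w,\xi\rangle+\tfrac12\langle A\xi,\xi\rangle-\Lambda\langle\bar v,\xi\rangle\|\xi\|^2 .$$
If $F=\operatorname{grad}h_0$ near $x$, then $f_\alpha$ is bounded below near $x$ by the smooth function
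$$\Psi(x')=\phi(x)+\ell_g(x')-\frac12\sum_{i=1}^2\Big[\langle F(x'),\log_{x'}y_i\rangle+\phi(y_i)+\frac{d^2(x',y_i)}{2\alpha}\Big].$$
We have $\Psi(x)=f_\alpha(x)$ and $\operatorname{grad}\Psi(x)=z+\bar v/\alpha-A\bar v=0$. The part of $\Psi(\exp_x\xi)$ that depends on $\Lambda$ is
$$\Lambda\big(\|\bar v\|^2\|\xi\|^2+2\langle\bar v,\xi\rangle^2+O(\|\xi\|^3)\big).$$
Thus, for large $\Lambda$, the point $x$ is a strict local minimizer of $\Psi$, and hence of $f_\alpha$.

Some $y_i$ differs from $x$, and the function being maximized is strictly concave on the segment $[x,y_i]$. So $x$ is not a maximizer, which means that $f_\alpha(x)>0$.

It remains to define $F$ globally. Choose $\mu>1/\alpha$ and $\delta>0$ such that $\operatorname{Hess}h_0\ge\mu I$ on the ball of radius $2\delta$ about $x$. Let $\tau$ be a smooth compactly supported function equal to $1$ on this ball. Let $\omega$ be a smooth convex function with $\omega=0$ on $(-\infty,\delta^2]$ and $\omega'=1$ on $[4\delta^2,\infty)$. Since $\operatorname{Hess}d^2(x,\cdot)\ge2I$, the function
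$$h=\tau h_0+\Lambda'\omega(d^2(x,\cdot))$$
satisfies $\operatorname{Hess}h\ge\mu I$ on $M$ for large $\Lambda'$. Take $F=\operatorname{grad}h$. □

*Remark 4.1* The hypotheses of Lemma 4.1 survive the following changes.

(i) The data $(w,\phi,g,\alpha)$ may be replaced by $(tw,t\phi,tg,\alpha/t)$ with $t>0$. Thus $\alpha$ can be prescribed.

(ii) If $\phi=\delta_C$, then $C$ may be intersected with a closed ball containing $x,y_1,y_2$.

(iii) The function $\phi$ may be replaced by a finite Lipschitz convex function. Indeed, let $m$ be the maximal value in Lemma 4.1, and put
$$\psi=\max\{\ell_w-d^2(x,\cdot)/(2\alpha)-m,\ \phi(x)+\ell_g\}.$$
Then $\psi\le\phi$, with equality at $x,y_1,y_2$. The first term is active only on a bounded set, so $\psi$ has a Lipschitz constant $\Lambda$. The Lipschitz convex function $\inf_z\{\phi(z)+\Lambda d(\cdot,z)\}$ lies between $\psi$ and $\phi$, and can be used instead of $\phi$.

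The next lemma produces such pairs by sending one maximizer to infinity.

**Lemma 4.2** *Let $g\in\partial\phi(x)$ and $w,e\in T_xM$ with $\|e\|=1$. Put $\Gamma=\gamma_e([0,\infty))$ and $\Phi=\ell_w-\phi$. Suppose that*

(a) $\sup\Phi>\limsup_{y\to\infty}\Phi(y)$;

(b) *$\Phi$ is bounded below on $\Gamma$, and $\Phi\le c_1-c_2\,d(\cdot,\Gamma)$ for some constants $c_1$ and $c_2>0$;*

(c) *every maximizer $\exp_xv$ of $\Phi$ satisfies $\langle w,e+H(v)e+B(e)v\rangle<2\langle g,e\rangle$.*

*Then the hypotheses of Lemma 4.1 hold for some $\alpha>0$, with $w$ replaced by $w+\varepsilon e$ for some $\varepsilon>0$.*

*Proof* Let $m=\sup\Phi$. Choose $m'<m$ and an open ball $O$, with center $x$ and radius $\rho$, outside which $\Phi\le m'$. Fix a small $\varepsilon>0$. Let $m_1(\alpha)$ and $m_2(\alpha)$ be the maxima of
$$\Phi+\varepsilon\ell_e-d^2(x,\cdot)/(2\alpha)$$
over $\overline O$ and over $M\setminus O$, respectively. Both are finite convex functions of $1/\alpha$, and hence are continuous.

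For $\alpha\ge1/\varepsilon$, we have $|m_1(\alpha)-m|\le\varepsilon(\rho+\rho^2/2)$. Also $m_2(1/\varepsilon)\le m'+\varepsilon/2$, while $m_2(\alpha)\to\infty$ as $\alpha\to\infty$ by (b). So $m_1(\alpha)=m_2(\alpha)$ for some $\alpha\ge1/\varepsilon$. This gives two global maximizers $y_i=\exp_xv_i$, with $y_1\in\overline O$ and $y_2\notin O$.

Let $\varepsilon\to0$. Along a sequence, $y_1$ converges to a maximizer $\exp_xv$ of $\Phi$. With $r=\|v_2\|$, we have
$$m-o(1)\le\Phi(y_2)+\varepsilon r.$$
Since $\Phi(y_2)\le m'$, this forces $r\to\infty$. By (b), it also gives $d(y_2,\Gamma)=o(r)$, whence $v_2/r\to e$. By (3),
$$r^{-1}(H(v_1)+H(v_2))(v_1+v_2)\to e+H(v)e+B(e)v.$$
Thus (c) implies (8) for small $\varepsilon$ in the sequence. □

We isolate the geometric condition that corresponds to $\phi=\delta_C$ and $g=0$.

**Definition 4.1** $M$ satisfies *condition* (T) iff the following holds. Let $e$ be a unit vector at $x$, and let $w\perp e$. Let $C$ be a closed convex set that contains $\Gamma=\gamma_e([0,\infty))$ and lies within bounded distance of it. If $\sup_C\ell_w>\limsup_{C\ni y\to\infty}\ell_w(y)$, then some maximizer $\exp_xv$ of $\ell_w$ on $C$ satisfies
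$$\langle w,H(v)e+B(e)v\rangle\ge0.$$

Condition (T) is invariant under rescaling of the metric, and it passes to complete totally geodesic submanifolds. If it fails, then Lemma 4.2 applies with $\phi=\delta_C$ and $g=0$.

Our two examples rest on one computation in the hyperbolic plane $\mathbb H^2$ of curvature $-1$. Let $e,e_1$ be orthonormal vectors at $x$, and put
$$v=3e_1,\qquad y=\exp_xv,\qquad w=e-0.7e_1.$$
Let $\sigma$ be the unit speed ray from $y$ asymptotic to $\gamma_e$. Define the convex function $\chi=d(\cdot,y)+2d(\cdot,\sigma)$.

**Lemma 4.3** *We have $\chi(\gamma_e(s))\le\chi(x)+s$ for $s\ge0$. Moreover,*
$$\ell_w(z)-\chi(z)\le\ell_w(y)-0.006\min\{d(z,y),3\}-\tfrac12d(z,\sigma),\quad\forall z\in\mathbb H^2,\tag{9}$$
$$\langle w,H(v)e+B(e)v\rangle=3\coth3-2.1<0.92.\tag{10}$$

*Proof* The first assertion holds because $d(\gamma_e(s),\sigma)$ is nonincreasing. Formula (10) follows from $H(v)e=3\coth3\cdot e$ and $B(e)v=v$.

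Let $D(s)$ be the distance from $\sigma(s)$ to the line $\gamma_{e_1}$. The formula for the angle of parallelism gives $\sinh D(s)=\sinh s/\cosh3$. The function $D$ is convex and $1$-Lipschitz, with $D(0)=0$ and $D(3)<\operatorname{arsinh}1<0.882$. Since $\ell_e$ vanishes on $\gamma_{e_1}$,
$$\ell_e(\sigma(s))\le D(s)\le s-0.706\min\{s,3\}.$$
Also $\ell_{e_1}(\sigma(s))\ge\max\{3-s,0\}$. Therefore
$$\ell_w(\sigma(s))\le\ell_w(y)+s-0.006\min\{s,3\}.$$
Given $z$, let $\sigma(s)$ be its nearest point on $\sigma$, and put $t=d(z,\sigma)$. Then $s\le d(z,y)\le s+t$ and $\ell_w(z)\le\ell_w(\sigma(s))+\|w\|t$. Since $\|w\|<1.3$, (9) follows. □

*Example 4.1* The product $\mathbb H^2\times\mathbb R$ violates (T). Put $t_0=\chi(x)$ and
$$\hat x=(x,t_0),\qquad\hat e=(e,1)/\sqrt2,\qquad\hat w=(w,-1).$$
Then $\hat w\perp\hat e$. By Lemma 4.3, the epigraph of $\chi$ contains the ray of $\hat e$. Let $C$ be the intersection of this epigraph with a closed tube about the ray, wide enough to contain $(y,0)$.

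We have $\ell_{\hat w}(z,t)=\ell_w(z)-t+t_0$. By (9), its only maximizer on $C$ is $(y,0)$, and its upper limit at infinity is smaller than its maximum. The logarithm of $(y,0)$ at $\hat x$ is $\hat v=(v,-t_0)$. Since $H(\hat v)=H(v)\oplus1$ and $B(\hat e)=2^{-1/2}B(e)\oplus0$, (10) gives
$$\sqrt2\,\langle\hat w,H(\hat v)\hat e+B(\hat e)\hat v\rangle<0.92-1<0.$$

*Example 4.2* On $\mathbb H^2$, the hypotheses of Lemma 4.2 hold for a suitable $\phi$. Let $\zeta$ be the signed distance to the line $\gamma_e$, positive at $y$, and let $\Omega=\{\zeta\ge0\}$. For $\rho>3$ and $\Lambda>0$, put
$$\phi_0=\chi(x)+0.98\,b_{-e}+\rho^{-2}\Big[\tfrac12d^2(x,\cdot)-\ln(1+\Lambda\zeta)\Big].$$
Since $\operatorname{Hess}\zeta=\tanh\zeta\,(I-d\zeta\otimes d\zeta)$, the Hessian of $-\ln(1+\Lambda\zeta)$ is at least $-I$ on $\Omega$. So $\phi_0$ is convex on $\Omega$.

Fix $\rho$ so large that $\chi(x)+0.98\rho+\frac12<\rho-3$. Then $\phi_0<\chi$ at all points of $\Omega$ at distance $\rho$ from $x$, whatever $\Lambda$ is. Next fix $\Lambda$ so large that $\phi_0(y)<0$. Define
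$$\phi(z)=\begin{cases}\max\{\chi(z),\phi_0(z)\},&z\in\Omega,\ d(x,z)\le\rho,\\\chi(z),&z\in\Omega,\ d(x,z)>\rho,\\+\infty,&z\notin\Omega.\end{cases}$$
This function is continuous and locally convex on the convex set $\Omega$. Hence it is lower semicontinuous and convex on $\mathbb H^2$.

We have $\phi\ge\chi$, with equality at $y$ and on the far part of $\Gamma$. Lemma 4.3 therefore gives (a) and (b), and shows that $y$ is the only maximizer of $\ell_w-\phi$. Since $\phi\ge\phi_0$ near $x$ with equality at $x$, the vector $g=\operatorname{grad}\phi_0(x)$ belongs to $\partial\phi(x)$. It satisfies $\langle g,e\rangle=0.98$. Condition (c) now follows from (10), because $1+0.92<2\cdot0.98$.

## 5 Curvature Characterizations

In this section, we prove that (T) forces constant curvature and deduce the main results.

**Lemma 5.1** *Suppose that $M$ satisfies (T), and let $\gamma$ be a unit speed geodesic with $W(\gamma')\ne0$. Then there is a parallel field $P$ of orthogonal projections along $\gamma$ such that*
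$$W(\gamma')=\beta P,\qquad\mathcal R_{\gamma'}=\kappa P,$$
*for some functions $\beta>0$ and $\kappa\ge0$.*

*Proof* Let $x\in M$, and let $e_\pm$ be the unit vectors at $x$ pointing to $\gamma(\pm\infty)$. We claim that
$$w\perp e_+,\ \ \langle w,e_-\rangle>0\quad\Longrightarrow\quad\langle w,B(e_-)e_++B(e_+)e_-\rangle\ge0.\tag{11}$$
Fix $\rho>d(x,\gamma(0))$, and let $C_a$ be the closed $\rho$-neighborhood of $\gamma([-a,\infty))$. This convex set contains the ray of $e_+$ and lies within bounded distance of it. We have $\ell_w\le2\rho\|w\|$ on $C_0$, whereas $\ell_w(\gamma(-a))\to\infty$ as $a\to\infty$.

Hence (T) applies to $C_a$ for large $a$. The maximizers $\exp_xv_a$ that it provides tend to $\gamma(-\infty)$, so $\|v_a\|\to\infty$ and $v_a/\|v_a\|\to e_-$. Dividing the inequality in (T) by $\|v_a\|$ and using (3), we obtain (11).

Now put $e=\gamma'(0)$ and $W=W(e)$, and take $x=\exp_{\gamma(0)}t\xi$ with $t\downarrow0$. Since $e_\pm=-\operatorname{grad}b_{\pm e}(x)$, in a parallel frame we have
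$$e_++e_-=-tW\xi+o(t).\tag{12}$$
Because $B(e_\pm)e_\pm=0$, it follows that
$$B(e_-)e_++B(e_+)e_-=(B(e_-)+B(e_+))(e_++e_-)=-tW^2\xi+o(t).$$
Let $w\perp e$ satisfy $\langle w,W\xi\rangle<0$. Applying (11) to the projection of $w$ onto $e_+^\perp$, we obtain $\langle w,W^2\xi\rangle\le0$. As this holds for every such $w$, the vector $W^2\xi$ is a multiple of $W\xi$. Thus the symmetric operator $W$ has only one nonzero eigenvalue.

The same argument applies at every point of $\gamma$. So $W(\gamma')=\beta P$, where $P$ is parallel by Proposition 2.1(iii). Since $0\le B_\pm\le\beta P$, the operators $B_\pm$ commute with $P$ and vanish on its kernel. Adding the equations in (4) gives
$$\beta'P=B_+^2-(\beta P-B_+)^2=2\beta B_+-\beta^2P.$$
Hence $B_+$ is a multiple of $P$, and so is $\mathcal R_{\gamma'}=B_+^2-B_+'$. □

Lemma 5.1 gives no information on surfaces, which need a separate argument.

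**Lemma 5.2** *A Hadamard surface satisfying (T) has constant curvature.*

*Proof* Write $B(e)=k(e)(I-e\otimes e)$.

*Step 1.* Let $e_1,e_2$ be unit vectors at $x$ that make an angle $\theta\in(0,\pi/2)$ and point to $p_1,p_2$. We prove that
$$\angle(p_1,p_2)+\theta>\pi\quad\Longrightarrow\quad k(e_2)\ge k(e_1)\cos\theta.\tag{13}$$
By Proposition 2.2(ii), the derivative of $b_{e_2}$ along $\gamma_{e_1}$ tends to $-\cos\angle(p_1,p_2)>\cos\theta$. So, for large $r$, the point $y=\gamma_{e_1}(r)$ satisfies $b:=b_{e_2}(y)>r\cos\theta$.

Let $\sigma$ be the ray from $y$ to $p_2$. The function $d^2(x,\sigma(s))-s^2$ is convex with asymptotic slope $-2b$. Hence
$$d^2(x,\sigma(s))\le r^2-2bs+s^2.$$
Let $w\perp e_2$ be the unit vector with $\langle w,e_1\rangle=\sin\theta$, so that $\ell_w(y)=r\sin\theta$. The ray $\sigma$ lies in the sector between $e_1$ and $e_2$. For $0<s\le b$, we therefore have
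$$\ell_w(\sigma(s))\le d(x,\sigma(s))\sin\theta<r\sin\theta.$$
For $s\ge b$,
$$\ell_w(\sigma(s))\le d(\sigma(s),\gamma_{e_2}(s-b))\le d(\sigma(b),x)\le\sqrt{r^2-b^2}<r\sin\theta.$$

Let $C$ be the closed convex triangle with vertices $x,y,p_2$. It is the union of the ray of $e_2$ and the segments $[x,\sigma(s)]$, along which $\ell_w$ is linear. Thus (T) applies to $C$, and $y$ is the only maximizer. We obtain
$$\langle w,H(re_1)e_2+rB(e_2)e_1\rangle\ge0.$$
Dividing by $r$ and letting $r\to\infty$ gives $(k(e_2)-k(e_1)\cos\theta)\sin\theta\ge0$, which proves (13).

*Step 2.* Assume that the curvature is negative at some point $o$. We prove that any two distinct ideal points are at distance $\pi$.

Suppose instead that some point $p$ is at distance in $(0,\pi)$ from another ideal point. By Proposition 2.2(ii), there are then ideal points at arbitrarily small positive distance from $p$. Let $\gamma$ be the unit speed line with $\gamma(0)=o$ and $\gamma(\infty)=p$.

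By (4) and $k\ge0$, the function $k$ is positive on all unit vectors at $o$. Hence it has a positive lower bound on the unit vectors near $o$. The inequality $B_-'\ge-B_-^2$ also gives
$$k(-\gamma'(t))\ge c/(1+t),\quad\forall t\ge0,$$
for some $c>0$.

For an ideal point $q\ne\gamma(\pm\infty)$, let $e_q(t)$ be the unit vector at $\gamma(t)$ pointing to $q$. Put
$$\vartheta_q(t)=\angle_{\gamma(t)}(p,q),\qquad u_q=\ln\tan(\vartheta_q/2).$$
Differentiating $\cos\vartheta_q=\langle\gamma',e_q\rangle$ gives $u_q'=k(e_q)$. So there is $\delta>0$, independent of $q$, with $u_q(-\infty)\le u_q(0)-2\delta$. Let $\varepsilon\in(0,\pi/2)$ be such that $u_q=\delta$ corresponds to $\vartheta_q=\pi/2+\varepsilon$.

If $t\ge0$ and $0<u_q(t)<\delta$, then $u_q(-\infty)+u_q(t)<0$. This says that $\vartheta_q(-\infty)+\vartheta_q(t)<\pi$. Since $\angle(\gamma(-\infty),q)=\pi-\vartheta_q(-\infty)$, we may apply (13) to $-\gamma'(t)$ and $e_q(t)$. Thus, for $t\ge0$,
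$$\frac\pi2<\vartheta_q(t)<\frac\pi2+\varepsilon\quad\Longrightarrow\quad k(e_q(t))\ge\frac{c\,|\cos\vartheta_q(t)|}{1+t}.\tag{14}$$
The function $1/(1+t)$ is not integrable. Hence, once $\vartheta_q$ exceeds $\pi/2$, it cannot remain below $\pi/2+\varepsilon$, and so $\angle(p,q)\ge\pi/2+\varepsilon$.

Choose $p'$ with $\varepsilon_0:=\angle(p,p')\in(0,\varepsilon/2)$. For each large $t$, let $q_t$ be the ideal point on the same side of $\gamma$ as $p'$ with $\vartheta_{q_t}(t)=\pi/2+\varepsilon_0/2$. The angle $\theta_t=\angle_{\gamma(t)}(p',q_t)$ decreases to $\pi/2-\varepsilon_0/2$. By the triangle inequality,
$$\angle(p',q_t)+\theta_t\ge\Big(\frac\pi2+\varepsilon-\varepsilon_0\Big)+\Big(\frac\pi2-\frac{\varepsilon_0}2\Big)>\pi.$$
Now (13) and (14) give $u_{p'}'(t)\ge c'/(1+t)$ for large $t$, with $c'>0$. Hence $\vartheta_{p'}(t)\to\pi$, which contradicts $\angle(p,p')=\varepsilon_0$.

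*Step 3.* If the surface is not flat, then by Step 2 the conclusion of (13) holds for every $\theta\in(0,\pi/2)$. Dividing any angle $\theta$ into $j$ equal parts gives $k(e_2)\ge k(e_1)\cos^j(\theta/j)$ for large $j$. Letting $j\to\infty$ shows that $k(e)$ depends only on the base point of $e$.

Thus $B_+=B_-$ along every geodesic. By (4), $k$ is constant and the curvature equals $-k^2$. □

**Lemma 5.3** *Suppose that $n\ge3$ and that $M$ satisfies (T). Then $M$ has constant curvature or is isometric to a product $N\times\mathbb R$.*

*Proof* Where $W(e)\ne0$, the projection $P(e)=W(e)/\|W(e)\|$ of Lemma 5.1 depends continuously on $e$. So its rank is locally constant.

*Case 1: some $W(e)$ has rank $n-1$.* Such vectors form an open set $U$ that is invariant under the geodesic flow. For $e\in U$, the operator $\mathcal R_e$ is scalar on $e^\perp$. By analyticity in $e$, the same holds for all unit vectors over the open set $O$ of base points of $U$. By Schur's theorem, the curvature is constant on each component of $O$.

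For $e\in U$, the whole line $\gamma_e$ lies in one component. If the curvature there is $-a^2$, then $W(e)=2a(I-e\otimes e)$ and $a>0$. For this value of $a$, the set of unit vectors satisfying the last identity is therefore open. It is also closed, so it is the whole unit tangent bundle. Hence $M$ has constant curvature.

*Case 2: every $W(e)$ has rank at most $n-2$.* We may assume that the curvature tensor is nonzero at some point $x$. We shall use the following observation.

> (∗) Let $e(s)$ be a parallel unit field along a smooth curve $c$. Suppose that $\mathcal R_{e(s)}\ne0$ and $c'(s)\in\ker\mathcal R_{e(s)}$ for all $s$. Then the lines $\gamma_{e(s)}$ are mutually parallel.

Indeed, $\ker\mathcal R_{e(s)}=\ker W(e(s))$ by Lemma 5.1. So the variation fields of this family are parallel Jacobi fields, and they have constant length.

*Step 1. There is a unit vector $\nu\in T_xM$ with $\mathcal R_\nu=0$.* Suppose not. Then, over a connected neighborhood $O$ of $x$,
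$$\mathcal R_e=\kappa(e)P(e),\qquad\kappa(e)=-\operatorname{Ric}(e,e)/j>0,$$
where $P(e)$ has constant rank $j$ with $1\le j\le n-2$. In particular, $\ker\mathcal R_e$ depends smoothly on $e$.

We first integrate these kernels, following the method of Ballmann, Brin and Eberlein [14]. Fix $e$, with base point $o\in O$. Let $\mathcal P$ be the union of the lines parallel to $\gamma_e$. By Proposition 2.2(i), $\mathcal P\subset\exp_o(\ker\mathcal R_e)$.

Lift a smooth local frame of the kernels horizontally to the unit tangent bundle, and compose the flows of the lifted fields, starting at $e$. By (∗), the resulting base points lie in $\mathcal P$. They fill a submanifold of dimension $n-j$ through $o$. Thus $\mathcal P$ contains a neighborhood of $o$ in $\exp_o(\ker\mathcal R_e)$. As $\mathcal P$ is convex, this neighborhood is totally geodesic. Hence $\ker\mathcal R_e$ is invariant under the curvature tensor.

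For a unit vector $e'\in\ker\mathcal R_e$, the operator $\mathcal R_{e'}$ therefore preserves $\ker\mathcal R_e$ and its orthogonal complement. For $e'$ near $e$, it is invertible on the complement. Having rank $j$, it then vanishes on $\ker\mathcal R_e$. By analyticity,
$$\mathcal R_{e'}=\kappa(e')P(e)\quad\text{for all unit }e'\in\ker\mathcal R_e.\tag{15}$$
In particular, all planes in $\ker\mathcal R_e$ have zero curvature.

At a point of $O$, let $E$ be the eigenspace of the quadratic form $\kappa$ for its largest eigenvalue. Let $e\in E$ and $\eta\in\operatorname{range}P(e)$ be unit vectors. Then
$$\kappa(e)=\langle\mathcal R_e\eta,\eta\rangle=\langle\mathcal R_\eta e,e\rangle\le\kappa(\eta),$$
so $\eta\in E$. Thus $E$ contains a plane of negative curvature.

If there were a unit vector $e'\perp E$, we would have $\mathcal R_ee'=0$ for all $e\in E$. This gives $E\subset\ker\mathcal R_{e'}$, contradicting (15). So $E$ is the whole tangent space. The contracted Bianchi identity then shows that $\kappa$ is constant over $O$.

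By Lemma 5.1, $\mathcal R_{\gamma'}$ is now parallel along every geodesic in $O$. This implies that $O$ is locally symmetric [15, Chap. 2]. In a locally symmetric space of nonpositive curvature, the eigenvalues of $\mathcal R_{e'}$, for $e'$ in a flat subspace, are squares of linear forms in $e'$, namely the restricted roots. By (15), $\kappa$ is the square of a linear form on $\ker\mathcal R_e$. Since $\dim\ker\mathcal R_e\ge2$, it vanishes at some unit vector. This contradicts $\kappa>0$.

*Step 2. $W(\nu)=0$.* Since $\mathcal R_\nu=0$ and the operators $\mathcal R_\eta$ are semidefinite, we have $\mathcal R_\eta\nu=0$ for all $\eta$. Using $\langle\mathcal R_\xi\eta,\eta\rangle=\langle\mathcal R_\eta\xi,\xi\rangle$, we get
$$\mathcal R_{s\nu+te}=t^2\mathcal R_e,\quad\forall e\in T_xM,\ s,t\in\mathbb R.\tag{16}$$
Suppose that $W(\nu)\ne0$, so that $P$ is continuous at $\nu$. Taking $s=1$ and $t\to0$ in (16), we find that $P(e)=P(\nu)$ whenever $\mathcal R_e\ne0$. Such unit vectors $e$ are dense, and $P(e)e=0$. Hence $P(\nu)=0$, a contradiction.

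By Proposition 2.1(iii), it follows that $\mathcal R_{c'}\equiv0$ along $c=\gamma_\nu$. Consequently, $\mathcal R_\eta c'(s)=0$ for every vector $\eta$ at $c(s)$.

*Step 3. $M$ splits.* Let $e\in T_xM$ be a unit vector with $\mathcal R_e\ne0$, and let $\Pi=\operatorname{span}\{e,\nu\}$. Transport $e$ parallelly along $c$. For small $s_0>0$, (∗) shows that the lines $\gamma_{e(s)}$, $|s|\le s_0$, are parallel.

The lines $\gamma_{e(\pm s_0)}$ therefore bound a flat strip, which contains $\gamma_e$ in its interior and is tangent to $\Pi$ at $x$. So the surface $\exp_x\Pi$ is flat and totally geodesic near $\gamma_e$. By (16), the same argument applies to every unit vector of $\Pi$ other than $\pm\nu$. By continuity, $\exp_x\Pi$ is a totally geodesic flat plane containing $c$.

These planes cover a dense subset of $M$. Hence the closed union of the lines parallel to $c$ is all of $M$, and Proposition 2.2(i) gives $M=N\times\mathbb R$. □

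*Remark 5.1* Case 1 is close to known characterizations of hyperbolic space by the shape of its horospheres; see [16, 17]. Here the information on horospheres is derived from the gap function, and flat directions must also be handled.

**Theorem 5.1** *Let $\alpha>0$. The following statements are equivalent:*

(i) *$M$ has constant sectional curvature.*

(ii) *For $\phi=\delta_K$ with any nonempty closed convex $K$, and any $C^1$ strongly monotone $F$, the function $f_\alpha$ has no spurious local minimizer.*

*If (i) fails, then a strict spurious local minimizer occurs for some compact convex $K$ and some smooth gradient field $F$ with modulus $\mu>1/\alpha$.*

*Proof* Theorem 3.1 shows that (i) implies (ii).

We show by induction on $n$ that (T) implies (i). The case $n=2$ is Lemma 5.2. Let $n\ge3$, and suppose that (T) holds but (i) fails. By Lemma 5.3, $M=N\times\mathbb R$, where $N$ is not flat. Since $N$ satisfies (T), it has constant negative curvature. After rescaling, $M$ contains a totally geodesic copy of $\mathbb H^2\times\mathbb R$. This contradicts Example 4.1.

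Thus, if (i) fails, so does (T). Lemmas 4.2 and 4.1, with Remark 4.1(i) and (ii), then give the required $K$ and $F$. □

**Theorem 5.2** *Let $\alpha>0$. The following statements are equivalent:*

(i) *$M$ is isometric to $\mathbb R^n$.*

(ii) *For any proper, lower semicontinuous and convex $\phi$, and any $C^1$ strongly monotone $F$, the function $f_\alpha$ has no spurious local minimizer.*

*If (i) fails, then a strict spurious local minimizer occurs for some finite Lipschitz convex $\phi$ and some smooth gradient field $F$ with modulus $\mu>1/\alpha$.*

*Proof* Proposition 3.1 shows that (i) implies (ii). Suppose that $M$ is not flat.

If its curvature is not constant, then (T) fails, and Lemma 4.2 applies. Otherwise, after rescaling, $M$ contains a totally geodesic copy of $\mathbb H^2$. Lemma 4.2 then applies to the function of Example 4.2, extended by $+\infty$. In both cases, Lemma 4.1 and Remark 4.1(i) and (iii) complete the proof. □

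*Remark 5.2* The counterexamples satisfy $\alpha>1/(2\mu)$, and their unique solution is the minimizer of $h+\phi$. Thus the global error bound of [6, Lemma 4.1] holds for them, yet does not exclude spurious local minimizers.

They also affect the second gap function of [6],
$$\varphi_{f,\alpha,\lambda}=\inf_z\{f_\alpha(z)+\lambda d^2(\cdot,z)\}.$$
Indeed, suppose that $x$ minimizes $f_\alpha$ on the ball of radius $2\delta$ about $x$, and that $\lambda\delta^2\ge f_\alpha(x)$. Then $x$ minimizes $\varphi_{f,\alpha,\lambda}$ on the ball of radius $\delta$, with the same value.

*Remark 5.3* On every nonflat $M$, the function $f_\alpha$ can be nondifferentiable at an interior point of $K$. So Theorem 3.1 does not follow from smoothness.

To see this, use (12) to find a line and a point $x$ with $e_-\ne-e_+$. Choose $w$ as in (11). For large $a$, the set $K=C_a$ contains $x$ in its interior, and $\delta_K$ satisfies (a) and (b) of Lemma 4.2. The proof of that lemma gives two distinct maximizers without using (c). Choose $F$ with the corresponding value at $x$ and with $\nabla F(x)=tI$, $t>0$, and extend it as in Lemma 4.1. For all but at most one $t$, the two vectors $z(v_i)$ in (5) differ.

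*Remark 5.4* The data of the counterexamples must depend on $\alpha$. Fix $F$ and a compact convex set $K$ in any Hadamard manifold. The Hessians in $y$ of $\langle F(x),\log_xy\rangle$ are bounded on $K\times K$. For small $\alpha$, the maximizer in (2) is therefore unique. Then (6) is trivial, and the proof of Theorem 3.1 gives (7). Constant curvature is exactly the condition under which no such restriction on $\alpha$ is ever needed.

## 6 Conclusions

We have determined when local minimization of the regularized gap function solves every $C^1$ strongly monotone problem on a Hadamard manifold. For variational inequalities over closed convex sets, this happens exactly in constant curvature, where the optimal Euclidean slope inequality remains valid. For mixed variational inequalities, it happens exactly in Euclidean space.

Our positive results concern single-valued $C^1$ fields, and we have not treated set-valued ones. It would also be useful to quantify, on positive definite matrices, how small $\alpha$ must be to exclude spurious local minimizers.
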